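# AN ORDER-OPTIMAL SCHEME FOR MONOTONE INCLUSIONS WITH A LIPSCHITZ QUASIMONOTONE TERM ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

We study the inclusion $0\in F(x)+U(x)+G(x)$ on a closed convex set of diameter at most $R$ in a Hilbert space. Here $G$ is maximal monotone, $U$ is monotone, $F$ is quasimonotone, $U$ and $F$ are $L$-Lipschitz, and $\|F\|\le LR$. We assume no dual solution, no weak continuity and no generalized monotonicity of the sum. A resolvent scheme with a self-adaptive multiplier reaches residual $\varepsilon\le LR$ in $\exp(O(LR/\varepsilon))$ iterations, independently of the dimension. Conversely, for small $\varepsilon$, every randomized method needs $\exp(\Omega(LR/\varepsilon))$ evaluations of $F$ in the worst case, even for a linear $U$ on a polytope of dimension $O((LR/\varepsilon)^3)$. Thus the optimal dimension-free residual after $Q$ evaluations has order $LR/\ln Q$. If, in addition, $U+G$ is strongly monotone, an exact solution exists.

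**Keywords:** variational inclusions, quasimonotone operators, resolvent method, oracle complexity, Hilbert's inequality.

**MSC2020:** 47J22, 47J25, 65K15, 90C60.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $U:\mathcal D\to\mathcal H$ be monotone, let $G$ be maximal monotone with domain in $\mathcal D$, and let $F:\mathcal D\to\mathcal H$ be quasimonotone. Yu, Chen and Zhu [21] considered the inclusion

$$\text{Find } x\in\mathcal D \text{ such that } 0\in U(x)+G(x) \tag{1}$$

together with the variational inequality

$$\text{Find } x\in\mathcal D \text{ such that } \langle F(x),y-x\rangle\ge0,\ \forall y\in\mathcal D. \tag{2}$$

Their scheme converges weakly to a common solution. Besides regularity conditions and a restriction on the zeros of $F$, it requires some solution of (1) to solve the dual (Minty) problem

$$\text{Find } x\in\mathcal D \text{ such that } \langle F(y),y-x\rangle\ge0,\ \forall y\in\mathcal D. \tag{3}$$

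This asks two independently given problems to be compatible. We investigate what can be done without compatibility. The natural problem is then

$$\text{Find } x\in\mathcal D \text{ such that } 0\in F(x)+U(x)+G(x). \tag{4}$$

It contains (1) and (2) as special cases, and every common solution of (1) and (2) solves it. We call $x\in\mathcal D$ an *$\varepsilon$-solution* of (4) if

$$\operatorname{res}(x):=\operatorname{dist}\big(0,F(x)+U(x)+G(x)\big)\le\varepsilon. \tag{5}$$

The difficulty is that quasimonotonicity can be destroyed by adding even a constant vector, whereas the known methods rely on a property of the whole operator. Monotone Lipschitz problems can be solved by splitting [19], and about $1/\varepsilon$ evaluations suffice [7]. If the whole operator has a Minty solution, extragradient methods need $O(\varepsilon^{-2})$ evaluations [5], and a polynomial-time method exists in finite dimensions [2]. A Minty solution is also assumed in the methods for (2) in [16, 17, 20]. Other results require a weak Minty condition [8], pseudomonotonicity of the sum [4], or semimonotonicity of the summands [18]. The existence theorem of Aussel and Hadjisavvas [3] applies to (2), but not to the sum (4).

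Some structure is indispensable. By a theorem of Lin and Sternfeld [15], a Lipschitz variational inequality on an infinite-dimensional ball may have no $\varepsilon$-solution for small $\varepsilon$.

The purpose of this article is to determine the dimension-free complexity of (4). Suppose that $\operatorname{diam}\mathcal D\le R$, that $U$ and $F$ are $L$-Lipschitz, and that $\|F\|\le LR$. Put $K=LR/\varepsilon\ge1$.

- An $\varepsilon$-solution always exists, and an explicit scheme finds one in $e^{O(K)}$ iterations (Theorem 3.1).
- For large $K$, every randomized method needs $e^{\Omega(K)}$ evaluations in the worst case. This holds in dimension $O(K^3)$, even when (1) and (3) are each solvable (Theorem 3.2).

So two problems that can be solved separately with polynomially many evaluations may have an exponentially hard sum. Nevertheless, the sum always admits a dimension-free rate. To our knowledge, neither statement was known.

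Several classical ideas enter the proofs. The scheme is a continuation method in the sense of [1]. Its local analysis combines the first-order condition for quasimonotonicity [13] with a rank-one correction as in [6]. The global count rests on the logarithmic growth of the triangular projection [14]. The lower bound hides a long path, following Hirsch, Papadimitriou and Vavasis [10]. Position along that path is measured by a variant of Huber's location estimator [11].

## 2. Preliminaries

An operator $F:\mathcal D\to\mathcal H$ is *quasimonotone* if, for all $x,y\in\mathcal D$,

$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

Equivalently, $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are never both positive. An operator $A$ is *$\lambda$-strongly monotone*, where $\lambda>0$, if $A-\lambda I$ is monotone. We write $N_{\mathcal D}$ for the normal cone operator of $\mathcal D$.

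Let $G$ be maximal monotone with domain $\mathrm D(G)\subset\mathcal D$. We use the following facts.

**(c1)** The graph of $G$ is closed. For $\alpha>0$, the resolvent $\mathrm{Res}^G_\alpha=(I+\alpha G)^{-1}:\mathcal H\to\mathcal D$ is nonexpansive.

**(c2)** $G+N_{\mathcal D}=G$, since the left side is a monotone extension of $G$.

**(c3)** If $U$ and $F$ are $1$-Lipschitz, $y\in\mathcal D$ and $\hat y=\mathrm{Res}^G_1(y-U(y)-F(y))$, then

$$\|y-\hat y\|\le\operatorname{res}(y),\qquad \operatorname{res}(\hat y)\le3\|y-\hat y\|. \tag{6}$$

Indeed, $w\in(F+U+G)(y)$ gives $y=\mathrm{Res}^G_1(y+w-U(y)-F(y))$, which proves the first inequality. The second holds because $y-\hat y+(F+U)(\hat y)-(F+U)(y)$ belongs to $(F+U+G)(\hat y)$.

**Lemma 2.1.** *Let $a_{ij}=\langle u_j,v_i\rangle+p_i+q_j$ for $1\le i,j\le m$, where $u_j,v_i\in\mathcal H$ and $p_i,q_j\in\mathbb R$. Let*
$$b\ge\max\|u_j\|\max\|v_i\|+\max|p_i|+\max|q_j|.$$
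*If $a_{ij}\ge\gamma>0$ for $i<j$ and $a_{ij}\le0$ for $i>j$, then $\ln m\le1+\pi b/\gamma$.*

*Proof.* By Hilbert's inequality [9], the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $\pi$. Apply this to each of the three terms of $a_{ij}$, coordinatewise for the first. We obtain
$$\pi mb\ \ge\ \sum_{i\ne j}\frac{a_{ij}}{j-i}\ \ge\ \gamma\sum_{k=1}^{m}\frac{m-k}{k}\ \ge\ \gamma m(\ln m-1).\qquad\square$$

**Lemma 2.2** (Johnson and Lindenstrauss [12], inner product form). *Let $X$ be a set of $m\ge2$ vectors in a Euclidean space and let $0<\eta<1$. There is a linear map $\Pi$ into $\mathbb R^d$, with $d=O(\eta^{-2}\ln m)$, such that $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $u,v\in X$.*

## 3. Main results

Let $L,R>0$. We make the following assumptions.

**(a1)** $\operatorname{diam}\mathcal D\le R$, and $G$ is maximal monotone with $\mathrm D(G)\subset\mathcal D$.

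**(a2)** $U:\mathcal D\to\mathcal H$ is monotone and $L$-Lipschitz.

**(a3)** $F:\mathcal D\to\mathcal H$ is quasimonotone and $L$-Lipschitz, and $\|F(x)\|\le LR$ on $\mathcal D$.

The last bound can always be arranged by increasing $L$.

### 3.1. The scheme and its complexity

Replace $\mathcal D$ by $R^{-1}\mathcal D$, each operator $A$ by $x\mapsto A(Rx)/(LR)$, and $\varepsilon$ by $\varepsilon/(LR)$. In this way we may assume that $L=R=1$. For $\varepsilon\in(0,1]$, set

$$\mu=\varepsilon/12,\qquad\beta=\mu^{-4},\qquad\alpha=\mu^{10},\qquad\sigma=\mu^{21}. \tag{7}$$

**Algorithm 3.1.** *Choose $y^\circ\in\mathcal D$. Put $U_\mu(y)=U(y)+\mu(y-y^\circ)$ and $\tau_0=\mu/4$.*

*Step 0. Starting from $y^\circ$, iterate $\Psi=\mathrm{Res}^G_\alpha(I-\alpha U_\mu-\alpha\tau_0F)$ until a point $y_0$ with $\|\Psi(y_0)-y_0\|\le\sigma$ is found. Set $n=0$.*

*Step 1. Compute*
$$y_{n+1}=\mathrm{Res}^G_\alpha\big(y_n-\alpha U_\mu(y_n)-\alpha\tau_nF(y_n)\big), \tag{8}$$
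$$\tau_{n+1}=\tau_n+\sigma+\beta\langle F(y_n),y_{n+1}-y_n\rangle. \tag{9}$$

*Step 2. Compute $\hat y_{n+1}$ as in (c3). If $\|y_{n+1}-\hat y_{n+1}\|\le4\mu$, stop and return $\hat y_{n+1}$. Otherwise increase $n$ by one and go to Step 1.*

The multiplier $\tau_n$ may decrease as well as increase. This lets the iterates follow the zeros of $tF+U_\mu+G$ through turning points in $t$.

Let $V$ be the closed linear span of $\mathcal D-\mathcal D$. By (c2), $G(x)+V^\perp=G(x)$. Hence replacing $F$ by $proj_VF$ preserves the assumptions, the residual and the iterates. In the analysis we therefore assume that $F(\mathcal D)\subset V$.

We begin with a quantitative form of quasimonotonicity.

**Proposition 3.1.** *If $x,y\in\mathcal D$ and $\langle F(x),y-x\rangle>0$, then*
$$\langle F(y),y-x\rangle\ge\Big(1-\frac{2\|y-x\|}{\|F(x)\|}\Big)\langle F(x),y-x\rangle. \tag{10}$$

*Proof.* Suppose first that $V$ is finite-dimensional and that $x,y$ lie in the relative interior of $\mathcal D$. Put $l=\|y-x\|$ and $M=\|F(x)\|$. If $l\ge M/2$, then (10) follows from quasimonotonicity, so let $l<M/2$. Put $e=(y-x)/l$ and $\psi(s)=\langle F(x+se),e\rangle$. The function $\psi$ is Lipschitz and nonnegative on $[0,l]$.

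Fix $s\in[0,l)$ and $z=x+se$, so that $\|F(z)\|\ge M-s>0$. Let $v\in V$ be the component of $e$ orthogonal to $F(z)$. Then $\|e-v\|=\psi(s)/\|F(z)\|$.

For small $h,\eta>0$, apply quasimonotonicity to $z$ and $z+h(v+\eta F(z))\in\mathcal D$. Letting $\eta\to0$ gives $\langle F(z+hv),v\rangle\ge0$. Consequently,
$$\begin{aligned}\psi(s+h)-\psi(s)&\ge\langle F(z+he)-F(z+hv),v\rangle+\langle F(z+he)-F(z),e-v\rangle\\&\ge-2h\|e-v\|.\end{aligned}$$
Thus $\psi'(s)\ge-2\psi(s)/(M-s)$ almost everywhere, and $\psi(s)/(M-s)^2$ is nondecreasing. Hence $\psi(l)\ge(1-l/M)^2\psi(0)$, which implies (10). By continuity, the restriction to the relative interior can be removed.

In general, take a polytope $P\subset\mathcal D$ containing $x$ and $y$, and let $E=\operatorname{span}(P-P)$. Apply the preceding case to $proj_EF$ on $P$. Since $F(x)\in V$, we can choose $P$ so that $\|proj_EF(x)\|$ is arbitrarily close to $\|F(x)\|$. This proves (10). $\square$

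Put $r=\mu^7$ and $\theta=\mu^{11}/4$. Suppose that $W$ is $\mu/2$-strongly monotone and $2\beta$-Lipschitz on a set. Then $\mathrm{Res}^G_\alpha(I-\alpha W)$ is $(1-\theta)$-Lipschitz there, because
$$1-\alpha\mu+4\alpha^2\beta^2=1-\mu^{11}+4\mu^{12}\le(1-\theta)^2 .$$
This applies to $W=U_\mu+\tau_0F$ on $\mathcal D$. Therefore Step 0 takes at most $2+\theta^{-1}\ln(1/\sigma)$ iterations.

**Proposition 3.2.** *Let $z\in\mathcal D$ satisfy $\|F(z)\|\ge2\mu$, and let $B=\{y\in\mathcal D:\|y-z\|\le r\}$. Let $T$ be an affine function with gradient $\beta g$, where $\|g\|\le1$ and $\|g-F(z)\|\le r$. If $0\le T\le1$ on $B$, then $y\mapsto U_\mu(y)+T(y)F(y)$ is $\mu/2$-strongly monotone and $2\beta$-Lipschitz on $B$.*

*Proof.* The Lipschitz constant is at most $3+\beta\le2\beta$. Note that $\|F\|\ge\mu$ on $B$. For $x,y\in B$, put $h=y-x$, $a=\langle F(x),h\rangle$ and $b=\langle F(y),h\rangle$. We have
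$$b-a\ge-\frac2\mu\|h\|\max\{|a|,|b|\}\ge-\frac2\mu\|h\|\big(|b|+\|h\|^2\big).$$
The first inequality follows from (10) if $a>0$, and from (10) with $x,y$ exchanged if $b<0$. In the remaining case, $b-a\ge0$.

Also, $|\langle g,h\rangle-b|\le2r\|h\|$ and $2\beta r\le1/\mu$. Therefore
$$\begin{aligned}\langle T(y)F(y)-T(x)F(x),h\rangle&=T(x)(b-a)+\beta\langle g,h\rangle b\\&\ge\beta b^2-\frac3\mu\|h\||b|-\frac2\mu\|h\|^3\\&\ge-\Big(\frac94\mu^2+4\mu^6\Big)\|h\|^2\ge-\frac\mu2\|h\|^2.\end{aligned}$$
Adding the $\mu$-strongly monotone operator $U_\mu$ completes the proof. $\square$

Define
$$B_n=\{y\in\mathcal D:\|y-y_n\|\le r\},\qquad T_n(y)=\tau_n+\beta\langle F(y_n),y-y_n\rangle.$$
For $s\in[n,n+1]$, let $T_s=T_n+(s-n)(T_{n+1}-T_n)$. By (9),
$$T_{n+1}(y)-T_n(y)=\sigma+\beta\langle F(y_{n+1})-F(y_n),y-y_{n+1}\rangle. \tag{11}$$

Next we show that the iterates stay close to a curve of exact zeros.

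**Proposition 3.3.** *Suppose that the algorithm does not stop for $n=0,\dots,N-1$, where $N\ge1$. Then there is a continuous curve $x:[0,N]\to\mathcal D$ with the following properties, in which $t(s)=T_s(x(s))$.*

*(i) $0\le t(s)\le1$, $\|F(x(s))\|\ge\mu$, and $-t(s)F(x(s))\in(U_\mu+G)(x(s))$.*

*(ii) For $n<N$, we have $\|x(n)-y_n\|\le r/3$, and $T_{n+1}-T_n\ge\sigma/2$ on $B_n$.*

*(iii) If $n\le s<s'\le n+1\le N$ and $x(s)\ne x(s')$, then $\langle F(x(s')),x(s)-x(s')\rangle>0$.*

*Proof.* Put $\kappa=4\mu^{20}$, so that $\theta\kappa=\alpha\sigma$. We construct the curve on successive intervals and prove by induction that
$$\|y_{n+1}-y_n\|\le\kappa,\qquad\mu/6\le\tau_n\le1. \tag{12}$$
This holds for $n=0$. Assume it for some $n<N$.

By (8), $\alpha^{-1}(y_n-y_{n+1})-U_\mu(y_n)-\tau_nF(y_n)\in G(y_{n+1})$. The stopping test fails, so (6) gives
$$4\mu<\operatorname{res}(y_{n+1})\le\frac\kappa\alpha+2\kappa+\mu+(1-\tau_n)\|F(y_n)\|\le2\mu+(1-\tau_n)\|F(y_n)\|.$$
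Hence $\|F(y_n)\|>2\mu$ and $\tau_n<1-2\mu$. Since $2\beta\kappa r\le\sigma/2$, it follows from (11) that, on $B_n$,
$$\frac\sigma2\le T_{n+1}-T_n\le2\sigma,\qquad|T_s-\tau_n|\le2\mu^3\quad(n\le s\le n+1). \tag{13}$$

Proposition 3.2 now applies to $W_s=U_\mu+T_sF$. Thus $\Phi_s=\mathrm{Res}^G_\alpha(I-\alpha W_s)$ is $(1-\theta)$-Lipschitz on $B_n$. Moreover, $\Phi_n(y_n)=y_{n+1}$, so
$$\|\Phi_s(y_n)-y_n\|\le\kappa+2\alpha\sigma\le2\kappa\le\theta r/3.$$
Hence $\Phi_s$ maps $B_n$ into itself. It has a unique fixed point $x(s)$ there, and $\|x(s)-y_n\|\le r/3$. If $n\ge1$, the point $x(n)$ from the preceding interval is within $r/3+\kappa\le r$ of $y_n$, so the two definitions of $x(n)$ agree. This proves (i) and (ii) on the current interval.

Let $n\le s<s'\le n+1$, and write $x=x(s)$ and $x'=x(s')$. Monotonicity of $G$ and strong monotonicity of $W_s$ yield
$$\frac\mu2\|x'-x\|^2\le\big(T_{s'}(x')-T_s(x')\big)\langle F(x'),x-x'\rangle.$$
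The first factor on the right lies in $(0,2\sigma(s'-s)]$. This proves continuity and (iii).

It remains to establish (12) for $n+1$. By (11),
$$\|y_{n+2}-y_{n+1}\|\le\|\Phi_{n+1}(y_{n+1})-\Phi_n(y_{n+1})\|+(1-\theta)\kappa\le\alpha\sigma+(1-\theta)\kappa=\kappa.$$
By (13), the numbers $t(n)$, $t(n+1)$ and $\tau_{n+1}$ are all within $2\mu^3$ of $\tau_n$. In particular, $\tau_{n+1}\le1$.

For the lower bound, we also carry the inequality $t(n)\ge\mu/5$ through the induction. It holds for $n=0$ by (13). By (i) and strong monotonicity of $U_\mu+G$, any two points $x,x'$ of the curve, with multipliers $t,t'$, satisfy
$$\mu\|x'-x\|^2\le t\langle F(x),x'-x\rangle+t'\langle F(x'),x-x'\rangle. \tag{14}$$
Take $x=x(n)$, $x'=x(n+1)$, $t=t(n)$ and $t'=t(n+1)$.

If $t\ge\mu$, then $t'\ge\mu-4\mu^3\ge\mu/5$. If $t<\mu$, we claim that $t'>t$. For $x'=x$ this follows from (13). For $x'\neq x$, (14) and the Lipschitz continuity of $F$ give
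$$0<(\mu-t)\|x'-x\|^2\le(t'-t)\langle F(x'),x-x'\rangle,$$
and (iii) proves the claim. In all cases $t(n+1)\ge\mu/5$. Hence $\tau_{n+1}\ge\mu/5-4\mu^3\ge\mu/6$. $\square$

The key geometric fact is that, at each point of this curve, the hyperplane orthogonal to $F$ separates the whole past from the whole future.

**Proposition 3.4.** *For the curve of Proposition 3.3 and all $0\le s<s'\le N$,*
$$\langle F(x(s)),x(s')-x(s)\rangle\le0,\qquad\langle F(x(s')),x(s)-x(s')\rangle\ge\mu\|x(s)-x(s')\|^2. \tag{15}$$

*Proof.* Assume that $x(s)\ne x(s')$. Replace $s$ by the last parameter before $s'$ at which the curve takes the value $x(s)$. For $\xi\in(s,s']$, put
$$p(\xi)=\langle F(x(s)),x(\xi)-x(s)\rangle,\qquad q(\xi)=\langle F(x(\xi)),x(s)-x(\xi)\rangle.$$
At least one of these numbers is positive by (14), and at most one by quasimonotonicity. So the relatively open sets $\{p>0\}$ and $\{q>0\}$ partition $(s,s']$. The second is nonempty by Proposition 3.3(iii), and hence is the whole interval. Thus $p(s')\le0$, and (14) gives the second inequality in (15). $\square$

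**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Assume (a1)–(a3) and let $0<\varepsilon\le LR$. Then Algorithm 3.1, applied to the rescaled problem, returns an $\varepsilon$-solution of (4) after at most $\exp(CLR/\varepsilon)$ evaluations of $F$, $U$ and resolvents of $G$.*

*Proof.* Let $L=R=1$. By (6), a returned point has residual at most $12\mu=\varepsilon$. Suppose that the algorithm does not stop for $n=0,\dots,N-1$. It suffices to prove that $\ln N=O(1/\mu)$. For $0\le i\le N$, write $x_i=x(i)$, $t_i=t(i)$ and $f_i=F(x_i)$. Put $\delta=\mu^{26}$.

*Separation.* We first show that $i<j$ and $|t_i-t_j|\le\delta$ imply $\|x_i-x_j\|>\delta$. Suppose not. For $i\le n<j$, (15) gives
$$\mu\|x_n-x_i\|^2\le\langle f_n,x_i-x_n\rangle\le\langle f_n,x_i-x_j\rangle\le\delta.$$
Thus $\|x_n-x_i\|\le r/3$, and so $x_i\in B_n$. Summing the inequality in Proposition 3.3(ii) over these $n$, we reach the contradiction
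$$\sigma/2\le T_j(x_i)-T_i(x_i)\le t_j+\beta\delta-t_i\le2\mu^{22}<\sigma/2.$$

Partition the indices into classes as follows. Within a class, the numbers $t_i$ lie in one interval of length $\delta$, and $M/2<\|f_i\|\le M$ for one $M\in\{1,\frac12,\frac14,\dots\}$. Since $\|f_i\|\ge\mu$, we need only $O(\delta^{-1}\ln(1/\mu))$ classes. Fix one of them.

*A second margin estimate.* Put $a_{ij}=\langle f_j,x_i-x_j\rangle$. By (15), $a_{ij}\le0$ for $i>j$. Now let $i<j$ belong to the class, and put $l=\|x_i-x_j\|>\delta$. Then $a_{ij}\ge\mu l^2>0$, and Proposition 3.1 gives $\langle f_i,x_i-x_j\rangle\ge(1-4l/M)a_{ij}$. Substituting this into (14), we get
$$\mu l^2\le(t_j-t_i+4l/M)a_{ij}\le5la_{ij}/M.$$
Consequently,
$$a_{ij}\ge\max\Big\{\mu\|x_i-x_j\|^2,\ \frac{\mu M}{5}\|x_i-x_j\|\Big\}\qquad(i<j). \tag{16}$$

*Counting at one scale.* Let $\rho\in\{1,\frac12,\frac14,\dots\}$, and let $S$ be a nonempty set of points $x_i$ from the class with $\operatorname{diam}S\le\rho$. Choose a maximal subset $S'\subset S$ whose mutual distances exceed $\rho/4$. Then $S$ is a union of $|S'|$ sets of diameter at most $\rho/2$. Fix $x_*\in S$ and put $f_*=F(x_*)$.

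If $\rho\ge M$, write $a_{ij}=\langle f_j,x_i-x_*\rangle-\langle f_j,x_j-x_*\rangle$. By (16), Lemma 2.1 applies to $S'$ with $b=2M\rho$ and $\gamma=\mu\rho^2/16$. Hence
$$\ln|S'|\le1+\frac{32\pi}{\mu}\cdot\frac M\rho. \tag{17}$$

If $\rho<M$, divide $S'$ into $2M/\rho$ groups so that, within each group, the numbers $\langle f_*,x_i-x_*\rangle$ lie in an interval $[c,c+\rho^2]$. In such a group, write
$$a_{ij}=\langle f_j-f_*,x_i-x_*\rangle+\big(\langle f_*,x_i-x_*\rangle-c\big)+\big(c-\langle f_j,x_j-x_*\rangle\big).$$
Since $\|f_j-f_*\|\le\rho$, Lemma 2.1 applies with $b=4\rho^2$ and $\gamma=\mu M\rho/20$. Hence
$$\ln|S'|\le1+\ln\frac{2M}\rho+\frac{80\pi}{\mu}\cdot\frac\rho M. \tag{18}$$

*Summing over the scales.* Start with the whole class and $\rho=1$, and subdivide until $\rho\le\delta$. By separation, each final set corresponds to at most one index. There are $O(\ln(1/\mu))$ scales, and
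$$\sum_{\rho\ge M}\frac M\rho\le2,\qquad\sum_{\rho<M}\frac\rho M\le1.$$
Adding (17) and (18) over the scales and including the number of classes, we conclude that
$$\ln(N+1)\le\frac{144\pi}{\mu}+O\big(\ln^2(1/\mu)\big)=O(1/\mu).\qquad\square$$

**Corollary 3.1.** *Assume (a1)–(a3), and let $U+G$ be $\lambda$-strongly monotone. Then the solution set of (4) is nonempty and norm compact. Every sequence $\{z_n\}\subset\mathcal D$ with $\operatorname{res}(z_n)\to0$ has a subsequence converging in norm to a solution.*

*Proof.* Such sequences exist by Theorem 3.1, so it is enough to prove the last assertion. By (c1), every norm cluster point of $\{z_n\}$ solves (4). Suppose that there is none. Passing to a subsequence, we may assume that $\|z_i-z_j\|\ge\rho>0$ for $i\ne j$. After discarding finitely many terms, strong monotonicity gives
$$\langle F(z_j),z_i-z_j\rangle+\langle F(z_i),z_j-z_i\rangle\ge\lambda\rho^2/2\qquad(i<j).$$
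By quasimonotonicity, one summand is nonpositive, so the other is at least $\lambda\rho^2/2$. By Ramsey's theorem, along an infinite subsequence the nonpositive summand is always the same one. Apply Lemma 2.1 to the first $m$ terms, in reverse order if necessary, with $b=2LR^2$. This bounds $m$, a contradiction. $\square$

Without strong monotonicity, only approximate solutions can be guaranteed.

**Example 3.1.** Let $\{e_n\}$ be the standard basis of $\ell_2$. In $\mathbb R^2\times\ell_2$, put $v_n=(1/n,1/n^2,e_n)$ and
$$\mathcal D=\Big\{\sum\lambda_nv_n:\lambda_n\ge0,\ \sum\lambda_n\le1\Big\}.$$
Take $G=N_{\mathcal D}$, $U\equiv(-1,1,0)$ and $F(x)=(2\|x\|,0,0)$. Then (a1)–(a3) hold for suitable $L$ and $R$.

The coefficients of a solution $x$ must minimize $\sum\lambda_n(c/n+1/n^2)$, where $c=2\|x\|-1$. If $c\ge0$, this forces $x=0$, so that $c=-1$. If $c<0$, the minimum of $c/n+1/n^2$ is negative and is attained at no more than two indices. These indices carry total weight one, so $\|x\|\ge1/\sqrt2$ and $c>0$. Hence (4) has no solution.

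### 3.2. The matching lower bound

We now allow any randomized method that knows $\mathcal D$, $U$ and $G$ and has unlimited computing power. It learns about $F$ only through exact evaluations at adaptively chosen points of $\mathcal D$. The auxiliary notation of Section 3.1 is no longer in force.

Fix an integer $n\ge8$, and put
$$N=2^{n-1},\qquad\gamma=\frac1{16n},\qquad J=[-8,N+8],\qquad\Lambda=\{(0,1)\}\cup\{1,\dots,N\}^2,$$
$$k(s)=\max\{-8,\min\{s,8\}\},\qquad\chi(s)=\max\{0,\min\{1,2-|s|\}\}.$$
For $(j,l)\in\Lambda$, we call $j$ the *level* and $l$ the *label*.

**Proposition 3.5.** *For some $d=O(n^3)$, there are vectors $p_i,q_i$ $(i\in J\cap\mathbb Z)$ and $e_{j,l}$ $((j,l)\in\Lambda)$ in $\mathbb R^d$, all of norm at most $3/2$, such that*
$$|\langle p_i,q_j\rangle-\gamma k(i-j)|\le\gamma/1000,\qquad\|p_{i+1}-p_i\|\le5\gamma, \tag{19}$$
*and the Gram matrix of the $e_{j,l}$ differs entrywise from the identity by at most $\gamma/1000$.*

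*Proof.* Take orthonormal vectors indexed by the binary words $w$ of length less than $n$. For $-8\le i\le N+15$, write $i+8$ with $n$ binary digits. Let $a_i$ be the sum of the basis vectors for which $w1$ is a prefix of this expansion. Define $b_i$ in the same way with $w0$. These vectors have norm at most $\sqrt n$, and $\langle a_i,b_j\rangle$ equals $1$ if $i>j$ and $0$ otherwise.

For $j\in J\cap\mathbb Z$, put $\bar b_j=\frac18(b_j+\dots+b_{j+7})$. With further orthonormal vectors $o_j$, define
$$p_i'=\frac{(a_i,-\bar b_i,0)}{\sqrt{2n}},\qquad q_j=\Big(\frac{\bar b_j}{\sqrt{2n}},\frac{a_j}{\sqrt{2n}},o_j\Big).$$
Then $\|p_i'\|\le1$, $\|q_j\|\le\sqrt2$ and $\langle p_i',q_j\rangle=\gamma k(i-j)$.

Let $p_i$ be the projection of $p_i'$ onto the span of the $q_j$. This preserves the inner products with the $q_j$. Write $z=p_{i+1}-p_i=\sum\xi_jq_j$. The last component shows that $\sum\xi_j^2\le\|z\|^2$. Moreover, $\langle z,q_j\rangle$ equals $\gamma$ for at most $16$ indices and vanishes for the others. Hence $\|z\|^2=\sum\xi_j\langle z,q_j\rangle\le4\gamma\|z\|$.

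Finally, take orthonormal vectors $e_{j,l}$, enlarging the space if necessary. Apply Lemma 2.2 with $\eta=\gamma/2000$ to all the vectors $p_i$, $q_i$, $p_{i+1}-p_i$ and $e_{j,l}$. $\square$

In $\mathbb R^{3d}$, define
$$v_{j,l}=(p_j,q_j,e_{j,l}),\qquad\mathcal D=\operatorname{conv}\{v_{j,l}:(j,l)\in\Lambda\},\qquad U(a,b,c)=\tfrac12(b,-a,0),$$
and let $G=N_{\mathcal D}$. Then $\operatorname{diam}\mathcal D\le6$ and $U$ is skew-symmetric.

The unknown part of the problem is a sequence of labels $\omega_1,\dots,\omega_N\in\{1,\dots,N\}$. Put $\omega_0=1$. Let $P(s)$, $0\le s\le N$, be the piecewise affine path with $P(j)=v_{j,\omega_j}$. Let $p(s)$, $s\in J$, interpolate the $p_i$ in the same way. For $s\in J$ and $x\in\mathcal D$, put
$$u(s)=\sum_{j=0}^N\chi(s-j)(0,0,e_{j,\omega_j}),\qquad g(s)=(0,p(s),0)-\frac\gamma2u(s),$$
$$m_s(x)=\langle u(s),x\rangle,\qquad m(x)=\max_{s\in J}m_s(x),\qquad h_s(x)=\frac12+\frac{\langle g(s),x\rangle}\gamma.$$
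Since $\sum_j\chi(s-j)\le3$, we have $\|u(s)\|\le5$ and $\|g(s)\|\le2$. In particular, $m$ is $5$-Lipschitz. The map $u$ is $3$-Lipschitz, so $g$ is $7\gamma$-Lipschitz by (19).

Represent $x\in\mathcal D$ as a convex combination of the $v_{j,l}$. Let $\lambda_j$ be the total weight of level $j$, and let $w_j\le\lambda_j$ be the weight of $v_{j,\omega_j}$. Put
$$\bar k_s=\sum_j\lambda_jk(s-j),\qquad\bar m_s=\sum_jw_j\chi(s-j).$$
Write $a\approx b$ if $|a-b|\le\zeta:=1/500$. For every such representation, Proposition 3.5 gives
$$m_s(x)\approx\bar m_s,\qquad h_s(x)\approx\bar k_s+\tfrac12(1-\bar m_s),\qquad\gamma^{-1}\langle U(x),P(s)\rangle\approx\bar k_s, \tag{20}$$
where $s\in[0,N]$ in the last relation. All these functions of $s$ are affine between consecutive integers.

**Proposition 3.6.** *If $m_a(x)\ge4/5$ for some $a\in J$, then $s\mapsto h_s(x)$ has a unique zero $\Theta(x)$ in $J$, and $|\Theta(x)-a|<6$. Moreover, for all $s\in J$,*
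$$\operatorname{sign}h_s(x)=\operatorname{sign}(s-\Theta(x)),\qquad|h_s(x)|\ge\tfrac15\min\{|s-\Theta(x)|,2\}. \tag{21}$$

*Proof.* By (20), the levels with $|j-a|<2$ carry weight at least $3/4$. In particular, $[a-6,a+6]\subset J$. If $s\le a-6$, then
$$h_s(x)\le-4\cdot\tfrac34+8\cdot\tfrac14+\tfrac12+\zeta<-\tfrac25.$$
If $s\ge a+6$, then similarly $h_s(x)\ge3-2-\zeta>\frac25$.

On $(a-6,a+6)$, the slope of $\bar k_s$ is at least $3/4$ and the slope of $\bar m_s$ is at most $1$. Applying (20) at consecutive integers, we see that the slope of $h_s(x)$ there is at least $\frac14-2\zeta>\frac15$. All the assertions follow. $\square$

Let $\mathcal T=\{x\in\mathcal D:m(x)\ge4/5\}$, a tube around the hidden path. Define
$$F(x)=\begin{cases}20\big(m(x)-\frac45\big)\,g(\Theta(x)),&x\in\mathcal T,\\0,&x\in\mathcal D\setminus\mathcal T.\end{cases} \tag{22}$$

**Proposition 3.7.** *The operator $F$ is quasimonotone and $550$-Lipschitz, $\|F\|\le10$, and (3) has a solution. If $\operatorname{res}(x)\le\gamma/150$, then $m_s(x)\ge4/5$ for some $s>N-14$.*

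*Proof.* For $x\in\mathcal T$ and $y\in\mathcal D$, the identity $h_{\Theta(x)}(x)=0$ gives
$$\langle g(\Theta(x)),y-x\rangle=\gamma h_{\Theta(x)}(y). \tag{23}$$
Suppose that $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are both positive. Then $x,y\in\mathcal T$, and (21) and (23) give both $\Theta(x)>\Theta(y)$ and $\Theta(y)>\Theta(x)$. Hence $F$ is quasimonotone. Since $m-\frac45\le\frac14$, we have $\|F\|\le10$.

Let $\|x-y\|<\gamma/5$. If $x,y\in\mathcal T$, then $|h_{\Theta(x)}(y)|\le2\|x-y\|/\gamma<\frac25$. By (21), $|\Theta(x)-\Theta(y)|\le10\|x-y\|/\gamma$, and so
$$\|F(x)-F(y)\|\le20\big(5\cdot2+\tfrac14\cdot70\big)\|x-y\|=550\|x-y\|.$$
If $x\in\mathcal T$ and $y\notin\mathcal T$, then $\|F(x)-F(y)\|\le40(m(x)-m(y))\le200\|x-y\|$. Subdividing segments now gives the Lipschitz bound on all of $\mathcal D$.

The function $\Theta$ is continuous on the nonempty compact set $\mathcal T$. By (21) and (23), any maximizer of $\Theta$ solves (3).

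For the last assertion, suppose that either $x\notin\mathcal T$, or $x\in\mathcal T$ and $\Theta:=\Theta(x)\le N-8$. For $s\in[0,N]$, put $E(s)=\gamma^{-1}\langle U(x)+F(x),P(s)-x\rangle$. Since $\langle U(x),x\rangle=0$, (20) and (23) give
$$E(s)\le\bar k_s+\zeta+20\big(m(x)-\tfrac45\big)h_\Theta(P(s)),$$
with the last term omitted if $x\notin\mathcal T$. Level $0$ has only one label, so
$$\lambda_0=w_0\le\bar m_0\le m(x)+\zeta,\qquad\bar k_0\le-(1-\lambda_0).$$
We show that $E(s)<-1/25$ for some $s$.

*Case (a): $m(x)<4/5$.* Here $E(0)\le-\frac15+2\zeta$.

*Case (b): $4/5\le m(x)\le9/10$.* We have $h_0(x)\le-\frac12(1-\lambda_0)+\zeta<0$. Hence $\Theta>0$, and $P(\Theta)$ is defined. Represent $P(\Theta)$ by its two adjacent path vertices. For this representation, the sums defining $\bar k_\Theta$ and $\bar m_\Theta$ equal $0$ and $1$. Thus $h_\Theta(P(\Theta))\le\zeta$.

For $x$ itself, $h_\Theta(x)=0$ and (20) give
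$$\bar k_\Theta\le\zeta-\tfrac12\big(1-m(x)-\zeta\big)\le-\tfrac1{20}+\tfrac32\zeta.$$
Therefore $E(\Theta)\le-\frac1{20}+\frac92\zeta<-\frac1{25}$.

*Case (c): $m(x)>9/10$.* Since $\Theta\le N-8$, we have $h_\Theta(P(N))\le-8+\frac12+\zeta<-7$. Therefore $E(N)\le8+\zeta-14<-\frac1{25}$.

In each case, for the chosen $s$ and every $w\in N_{\mathcal D}(x)$,
$$6\|U(x)+F(x)+w\|\ge\langle U(x)+F(x)+w,x-P(s)\rangle\ge-\gamma E(s).$$
Hence $\operatorname{res}(x)>\gamma/150$. So $\operatorname{res}(x)\le\gamma/150$ forces $x\in\mathcal T$ and $\Theta(x)>N-8$. Proposition 3.6 finishes the proof. $\square$

**Theorem 3.2.** *There are absolute constants $c,C',K_0>0$ with the following property. Let $L,R,\varepsilon>0$ satisfy $K=LR/\varepsilon\ge K_0$. In a Euclidean space of dimension at most $C'K^3$, there are a polytope $\mathcal D$, a skew-symmetric linear operator $U$ and a finite family $\mathcal F$ of operators such that:*

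*(i) for $G=N_{\mathcal D}$ and every $F\in\mathcal F$, assumptions (a1)–(a3) hold, and (1) and (3) are each solvable;*

*(ii) for every randomized method using at most $e^{cK}$ evaluations of $F$, there is $F\in\mathcal F$ for which the method returns an $\varepsilon$-solution of (4) with probability less than $1/10$.*

*Proof.* By rescaling, we may assume that $L=550$ and $R=6$. Take $n=\lfloor K/(8\cdot10^6)\rfloor$, which is at least $8$ if $K_0$ is large. Then $\varepsilon=3300/K\le\gamma/150$. Let $\mathcal F$ consist of the operators (22) for all choices of labels. Problem (1) is solvable because $\mathcal D$ is compact and $U$ is continuous. The rest of (i) and the dimension bound follow from Propositions 3.5 and 3.7.

To prove (ii), choose the labels independently and uniformly. For each $x\in\mathcal D$, fix a convex representation that does not depend on them, for instance the one whose weight vector has least Euclidean norm.

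For an integer $0\le\nu\le N/2$, define $F_\nu$ as in (22), with $m(x)$ replaced by $\max_{-8\le s\le\nu+2}m_s(x)$ both in the formula and in the definition of $\mathcal T$. Whenever this maximum is at least $4/5$, Proposition 3.6 identifies $\Theta(x)$ as the unique zero of $s\mapsto h_s(x)$ in $[-8,\nu+8]$. Hence $F_\nu$ depends only on the labels $\omega_j$ with $j\le\nu+10$. Moreover, $F_\nu(x)=F(x)$ unless
$$m_s(x)\ge4/5\quad\text{for some }s>\nu+2. \tag{24}$$

By (20), the event (24) implies $\sum_{j>\nu}w_j\ge3/4$. If $x$ is independent of the labels at levels above $\nu$, this sum has expectation at most $1/N$. By Markov's inequality, (24) then has probability at most $4/(3N)$.

Let $Q=\lfloor N/20\rfloor$. Consider a method with queries $z_0,\dots,z_{Q-1}$ and output $z_Q$. Run it with the query $z_i$ answered by $F_{10i}(z_i)$. By induction, $z_i$ depends only on the random choices of the method and on the labels $\omega_j$ with $j\le10i$. The probability that (24) holds for some pair $(x,\nu)=(z_i,10i)$ with $0\le i\le Q$ is therefore at most
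$$\frac{4(Q+1)}{3N}<\frac1{10}.$$

Outside this event, the run coincides with the run on $F$. Since $10Q+2\le N-14$, Proposition 3.7 shows that its output is not an $\varepsilon$-solution. So the success probability, averaged over the labels, is less than $1/10$. It is then less than $1/10$ for some $F\in\mathcal F$. Finally, $Q\ge e^{cK}$ for suitable $c$ and $K_0$. $\square$

**Remark 3.1.** Replacing $U$ by $U+(\gamma/900)I$ changes residuals on $\mathcal D$ by at most $\gamma/300$. With different constants, Theorem 3.2 therefore also holds with a strongly monotone linear $U$ in place of a skew-symmetric one. Such an operator is inverse strongly monotone, as assumed in [21].

## 4. Concluding remarks

Under (a1)–(a3), a monotone inclusion with a quasimonotone term can always be solved approximately, without a common or dual solution. Theorems 3.1 and 3.2 show that, for large $Q$, the best residual guaranteed by $Q$ evaluations, uniformly over all dimensions, is
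$$\Theta\!\left(\frac{LR}{\ln Q}\right).$$
Algorithm 3.1 attains this order while storing only a fixed number of vectors and scalars.

The parameters (7) were chosen to keep the proofs short and are not intended for numerical use. The constants in the two exponents are far apart. The lower bound uses operators that vanish outside a hidden tube. It makes no assertion about pseudomonotone $F$, or about $F$ with only finitely many zeros that fail to solve (3).
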